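\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\title{Entropy Determines the Growth of Hybrid Zonotopes under ReLU Neural Network Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how fast an exact hybrid zonotope description of a linear system under ReLU network control must grow with the horizon $k$. Standard constructions pay for each switching neuron at each time step. We show that the true rate is set by the entropy $h$ of the closed-loop activation sequences. In state dimension $n$, and for arbitrary real weights, the reachable set and the graph of the $k$-step map can be written with $hk+o(k)$ binary generators and $O(nhk)+o(k)$ continuous generators, constraints, and nonzero entries. Over an invariant domain the graph needs at least $hk$ binary generators, so it has a representation of sublinear size if and only if $h=0$. Three examples address tightness, contracting loops, and feed-forward compensation.
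\end{abstract}

\section{Introduction}

We study the long-horizon complexity of exact reachability analysis with hybrid zonotopes \cite{bird}. Ortiz, Vellucci, Koeln, and Ruths \cite{ortiz} represented a ReLU network with $n_N$ neurons as a hybrid zonotope. They deduced that $k$ steps of a closed loop with $n$ states cost $4kn_N$ continuous generators, $kn_N$ binary generators, and $k(n+3n_N)$ constraints. Yet in their MPC example only $8$ of the $2^{60}$ binary vectors are feasible, which suggests that the neuron count is not the true slope. We identify that slope. Let $h\le n_N$ be the exponential growth rate, in bits per step, of the number of activation sequences seen along trajectories. We construct one representation with
\begin{equation*}
 hk+o(k)\ \text{binary generators and size}\ O(nhk)+o(k),
\end{equation*}
where the constant in $O(\cdot)$ is absolute. For every closed loop on an invariant domain, we show that the graph of the $k$-step map needs $hk$ binary generators.

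Other exact constructions also pay step by step. Linear growth in the horizon is obtained for backward reachability in \cite{zhang23} and for piecewise affine systems in \cite{robbins}. In \cite{zhang26}, the product $kn_N$ is replaced by the number of neuron evaluations whose sign is undetermined, which is still linear in $k$ if one neuron keeps switching. Linearly dependent binary factors can be removed once the feasible ones have been enumerated \cite{bird}. Logarithmic encodings of unions of polytopes \cite{vielma}, applied to blocks of steps, already bring the number of binary variables close to $hk$. However, each block then pays in continuous variables for the list of its pieces, which is exponentially long in the block length when $h>0$. To our knowledge, no earlier result bounds the total size in terms of entropy.

Up to conventions at cell boundaries, $h$ is the singularity entropy of a piecewise affine map, studied in \cite{buzzi,kr}. Our tools come from the theory of mass production, in which many evaluations of one Boolean function cost far less than the sum of their separate costs \cite{uhlig,paul}. We borrow the sorting of instances from \cite{paul} and the use of Hadamard and Reed--Muller codes to serve many requests from batch codes \cite{ishai}. Related devices give amortized branching programs in \cite{potechin,cook}. The routing is done by classical switching networks \cite{benes,valiant,pippenger}.

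The main difficulty is that the affine maps of the closed loop have arbitrary real coefficients and act on continuous data, so they cannot be applied digit by digit. We instead store fixed linear combinations of these maps and move the data to them. All blocks of time steps share this store. Each block pays only for its route, whose length is logarithmic in the number of affine pieces.

\textbf{Notation:} Logarithms are in base $2$, and $\varphi(v)=\max\{0,v\}$. We write $\mathcal S^t$ for the $t$-fold Cartesian power of a set and $F^k$ for the $k$-th iterate of a map. By a simplex in $\mathbb R^d$ we mean the convex hull of between $1$ and $d+1$ points. The letter $C$ denotes an absolute constant that may change between occurrences. Constants in $O(\cdot)$ are absolute unless stated otherwise. Terms $o(k)$ may depend on the plant, the network, and the initial set.

\section{Hybrid Zonotopes}

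\begin{definition}[\cite{bird}]
A \emph{hybrid zonotope} with $n_g$ continuous generators, $n_b$ binary generators, and $n_c$ constraints is a set
\begin{equation*}
\left\{G^c\xi^c+G^b\xi^b+c \;\middle|\;
\begin{matrix}\xi^c\in[-1,1]^{n_g},\ \xi^b\in\{-1,1\}^{n_b},\\ A^c\xi^c+A^b\xi^b=b\end{matrix}\right\},
\end{equation*}
where $b\in\mathbb R^{n_c}$.
\end{definition}

Fixing $\xi^b$ leaves a possibly empty polytope, which we call a \emph{leaf}. The \emph{size} of a representation is $n_g+n_b+n_c$ plus the number of nonzero entries of $G^c,G^b,A^c,A^b$. Savings in size therefore cannot come from making the matrices dense.

It is convenient to build representations in a looser language. A \emph{formulation} is a finite system in real variables and $0/1$ variables. Each row is a linear equation, a weak linear inequality, or a \emph{conditional equation}, which requires two real variables to be equal when a given binary variable has a given value. A formulation describes the projection of its solution set onto a designated list of real variables. Its size is the total number of variables, rows, and nonzero coefficients.

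\begin{lemma}\label{lem:form}
If a bounded set has a formulation of size $s$, then it is a hybrid zonotope of size $O(s)$ with one binary generator for each binary variable.
\end{lemma}
\begin{proof}
For each value of the binary variables, the solutions form a polyhedron whose projection is a polytope. Choose a preimage of every vertex of every such polytope, and let $a>0$ bound the absolute values of their coordinates. By convexity, confining all real variables to $[-a,a]$ leaves the projection unchanged. The row ``$y=y'$ if $\beta=1$'' then becomes $|y-y'|\le 2a(1-\beta)$, and similarly for $\beta=0$. Give each inequality a bounded slack variable and rescale all variables to $[-1,1]$ or $\{-1,1\}$.
\end{proof}

Conversely, a hybrid zonotope of size $s$ in $\mathbb R^d$ gives a formulation of size $O(s+d)$. We pass between the two freely.

\begin{example}[Routing]\label{ex:benes}
A switch passes on two vectors of $\mathbb R^d$, either in order or exchanged. It has a formulation with one binary variable and size $O(d)$. If $T\ge2$ is a power of two, the Bene\v{s} network \cite{benes} on $T$ wires has at most $T\log T$ switches, and their settings realize all permutations of the wires. Thus the statement that one list of $T$ vectors is a rearrangement of another costs at most $T\log T$ binary variables and size $O(dT\log T)$.
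\end{example}

\section{Many Copies of a Neural Network as a Hybrid Zonotope}

Consider $M$ neurons, listed in order of evaluation, that act on an input $x\in\mathbb R^n$ by
\begin{equation}\label{eq:net}
 y_i=\varphi\big(v_i(x,y_1,\dots,y_{i-1})\big),\qquad i=1,\dots,M,
\end{equation}
where each $v_i$ is affine. The output is an affine function of $(x,y)$. This form covers a feed-forward network $f:\mathbb R^n\to\mathbb R^m$, for which $M=n_N\ge1$, and also several steps of a closed loop. The \emph{activation pattern} of $x$ is the word in $\{0,1\}^M$ that marks the neurons with $v_i>0$. We first record three standard facts.

\begin{lemma}\label{lem:cells}
(i) For each $w\in\{0,1\}^M$ there is a polyhedron $\mathcal D_w$, containing all inputs with pattern $w$, on which every $y_i$ is affine in $x$. Its intersection with any box is a union of at most $(M+2n)^n$ simplices.

(ii) There is a finite list of affine functions of $x$ such that knowing which of them are positive determines the activation pattern.

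(iii) For $\nu$ affine functions on $\mathbb R^n$, the set of those that are positive at $x$ takes at most $(\nu+1)^n$ values.
\end{lemma}
\begin{proof}
Replacing \eqref{eq:net} by $y_i=w_iv_i$ makes $v_i$ an affine function $v_{w,i}(x)$ that depends only on $w_1,\dots,w_{i-1}$. Define $\mathcal D_w$ by $v_{w,i}\ge0$ when $w_i=1$ and $v_{w,i}\le0$ when $w_i=0$. By induction on $i$, the replacement is correct on $\mathcal D_w$. After intersecting with a box, every face has at most $M+2n$ facets, so the barycentric subdivision has at most $(M+2n)^n$ maximal simplices. This proves (i). The list of all $v_{w,i}$ determines the pattern one bit at a time, which proves (ii).

For (iii), choose one point for each value and subtract a sufficiently small positive constant from all the functions. The points now lie in distinct open cells of an arrangement of at most $\nu$ hyperplanes. There are at most $\sum_{i\le n}\binom{\nu}{i}\le(\nu+1)^n$ such cells.
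\end{proof}

The graph of a network over a box is thus a union of simplices, and our aim in this section is to represent a high Cartesian power of such a union. Fix
\begin{equation*}
 \mathcal S=\mathcal P_0\cup\dots\cup\mathcal P_{P-1}\subset\mathbb R^d,\qquad P=2^r,\quad r\ge2,
\end{equation*}
where simplices may be repeated. Write $\mathcal P_i=V_i\Delta$, where $V_i\in\mathbb R^{d\times(d+1)}$ and $\Delta$ is the set of probability vectors in $\mathbb R^{d+1}$. Let $q$ be the power of two with $r\le q<2r$. A list of points is \emph{pure of type $i$} if all its points lie in $\mathcal P_i$. We begin with long pure lists whose type is not known in advance.

\begin{lemma}\label{lem:pure}
In each of the following cases there is an integer $K\ge 2r$ such that $\bigcup_i\mathcal P_i^K$ has a formulation with at most $2r$ binary variables and size $O(\rho Kd(r+d))$:

(a) $\rho=1$ and $K\le2^{P}$;

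(b) $\rho=r^2$ and $K\le P^8$.
\end{lemma}
\begin{proof}
Suppose we have a finite set $\Omega$ of \emph{slots}, a matrix $U(\omega)\in\mathbb R^{d\times(d+1)}$ for each slot, and permutations $\pi_1,\dots,\pi_{r'}$ of $\Omega$, with $r'\le2r$. For $\beta\in\{0,1\}^{r'}$ put $\pi^\beta=\pi_{r'}^{\beta_{r'}}\circ\dots\circ\pi_1^{\beta_1}$. Suppose also that we have distinct slots $\omega_{u,l}$, where $u$ takes $K$ values and $1\le l\le g$, and real numbers $c_l$, such that
\begin{equation}\label{eq:decode}
 \sum_{l=1}^g c_l\,U\big(\pi^\beta(\omega_{u,l})\big)=V_{i(\beta)}\quad\text{for all $u$ and $\beta$},
\end{equation}
where $i(\beta)$ ranges over all types.

Introduce variables $\zeta^s_\omega=(\lambda^s_\omega,\mu^s_\omega)\in\mathbb R^{d+1}\times\mathbb R^d$ for $0\le s\le r'$ and $\omega\in\Omega$. Impose
\begin{equation*}
 \zeta^{s-1}_\omega=\begin{cases}\zeta^s_\omega&\text{if }\beta_s=0,\\ \zeta^s_{\pi_s(\omega)}&\text{if }\beta_s=1,\end{cases}
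 \qquad \mu^{r'}_\omega=U(\omega)\lambda^{r'}_\omega .
\end{equation*}
Each $\pi_s$ is a bijection, so the projection of these rows onto level $0$ is exactly the system $\mu^0_\omega=U(\pi^\beta(\omega))\lambda^0_\omega$, $\omega\in\Omega$. Now add
\begin{equation*}
 \lambda^0_{\omega_{u,1}}=\dots=\lambda^0_{\omega_{u,g}}=\lambda_u\in\Delta,\qquad
 z_u=\sum_{l}c_l\,\mu^0_{\omega_{u,l}} .
\end{equation*}
By \eqref{eq:decode}, $z_u=V_{i(\beta)}\lambda_u$. The $\lambda_u$ vary independently over $\Delta$ because the slots $\omega_{u,l}$ are distinct. Hence the lists $(z_u)$ form the set $\bigcup_i\mathcal P_i^K$. The size is $O(|\Omega|d(r+d))$, so it remains to arrange \eqref{eq:decode} with $|\Omega|=O(\rho K)$.

(a) Let the slots be the subsets $J$ of the cyclic group $\mathbb Z_P$, with $U(J)=\sum_{i\in J}V_i$. For $1\le s\le r$, let $\pi_s$ translate a subset by $2^{s-1}$. Then $\pi^\beta$ translates by $i(\beta)=\sum_s2^{s-1}\beta_s$. For each of the $K=2^{P-1}$ sets $J$ not containing $0$, take the two slots $J\cup\{0\}$ and $J$, with coefficients $1$ and $-1$. Equation \eqref{eq:decode} is the identity $U((J+i)\cup\{i\})-U(J+i)=V_i$, and $|\Omega|=2K$.

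(b) Put $D=\lceil r/\log q\rceil$, $g=Dq$, and $r'=D\log q$. Then $D\le r\le q$ and $r\le r'\le 2r$. Repeating simplices if necessary, index them by $i\in\{0,\dots,q-1\}^D$, and let $\beta$ list the binary digits of $i$. Interpolation gives a matrix-valued polynomial $V$ on $\mathbb R^D$, of total degree less than $g$, with $V(i)=V_i$. It also gives numbers $c_l$ with $\chi(0)=\sum_{l=1}^gc_l\chi(1/l)$ for every univariate polynomial $\chi$ of degree less than $g$. Restricting $V$ to a line yields
\begin{equation}\label{eq:line}
 V_i=\sum_{l=1}^gc_l\,V\big((u+li)/l\big)\qquad\text{for all }u\in\mathbb R^D .
\end{equation}
Let $Y=g^2+gq$. The slots are the pairs $(l,u)$ with $1\le l\le g$ and $u\in\{0,\dots,Y-1\}^D$, and $U(l,u)=V(u/l)$. The permutation $\pi^\beta(l,u)=(l,(u+li)\bmod Y)$ has the required form, with one factor for each binary digit of $i$.

Take $\omega_{u,l}=(l,u)$ for $u\in\{0,\dots,g^2-1\}^D$. For these slots no reduction modulo $Y$ occurs, so \eqref{eq:line} gives \eqref{eq:decode}. Here $K=g^{2D}$ satisfies $2r\le q^2\le K\le q^{4D}\le P^8$. Finally, $|\Omega|=gK(1+1/D)^D\le6r^2K$.
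\end{proof}

To use Lemma \ref{lem:pure} we must gather points of equal type. A Bene\v{s} network on all the points would cost at least $\log K$ per point, which is too much in case (a). The cost per point of the next network depends only on the number of destinations.

\begin{lemma}\label{lem:bins}
Let $T=2^sT'$ with integers $s,T'\ge1$. Consider $T$ source vectors and $T$ sink vectors in $\mathbb R^{d'}$, with the sinks divided into $2^s$ bins of $T'$ each. There is a formulation with $O(sT)$ binary variables and size $O(sTd')$ that has the following properties.

(i) In every solution, each source equals some sink.

(ii) For any values of the sources and any division of the sources into $2^s$ classes of $T'$ each, there is a solution in which the $i$-th bin holds the values of the $i$-th class, for every $i$.
\end{lemma}
\begin{proof}
For every $N$ there is a directed acyclic graph with $N$ inputs, $N$ outputs, and $O(N)$ edges, in which any set of inputs is joined to any equally large set of outputs by vertex-disjoint paths \cite{valiant,pippenger}. Inputs have no incoming edges and outputs have no outgoing edges. Such a graph is called a superconcentrator.

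Attach two superconcentrators to the $T$ sources, sharing only their inputs. In each, retain $T/2$ outputs and delete the vertices from which no retained output can be reached. Any half of the sources can now be sent to the first group of outputs, and the other half to the second, along disjoint paths. Repeat on each group, for $s$ levels in total, and let the final groups be the bins. Each level has $O(T)$ edges, and every vertex other than a sink has an outgoing edge.

Give each vertex a vector in $\mathbb R^{d'}$. Give each edge a binary variable whose value $1$ forces the vectors at its ends to agree. Require every non-sink to have an outgoing edge of value $1$. Following such edges proves (i).

For (ii), choose disjoint paths from the classes to their bins, set their edges to $1$, and copy the source values along them. This assigns a value to every sink. Visit the remaining vertices in reverse topological order. At each one, set one outgoing edge to $1$ and copy the value from its head. Set all other edges to $0$.
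\end{proof}

Lemma \ref{lem:bins} alone would lose a constant factor in the number of binary variables. We avoid this loss by first forming small pure packets and then routing whole packets.

\begin{theorem}\label{thm:power}
Let $\mathcal S\subset\mathbb R^d$ be a nonempty union of at most $P=2^r$ simplices, with $r\ge2$. Let $(\rho,t_0)$ be either (a) $(1,8^P)$ or (b) $(r^2,P^{11})$. For every $t\ge1$, the set $\mathcal S^t$ is a hybrid zonotope with
\begin{align*}
 n_b&\le(r+C\log r)(t+t_0),\\
 \text{size}&\le C\rho\, d(r+d)(t+t_0).
\end{align*}
\end{theorem}
\begin{proof}
Take $K$ from the corresponding case of Lemma \ref{lem:pure} and put $t_1=KPq(q-1)$. Since $q\le P$, we have $t_1\le KP^3\le t_0$. It suffices to describe $\mathcal S^{t_1}$ with $r+O(\log r)$ binary variables and size $O(\rho d(r+d))$ per point. We can then take $\lceil t/t_1\rceil$ copies, project away the surplus points, and apply Lemma \ref{lem:form}.

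\emph{Construction.} Divide the $t_1$ points into $K$ lists of length $Pq(q-1)$. Append $Pq$ auxiliary points to each list and pass it through a Bene\v{s} network on $Pq^2$ wires. Cut the outputs into consecutive \emph{packets} of $q$ points. This gives $KPq$ packets, to which we add $KPq$ auxiliary packets. Use all the packets as the sources in Lemma \ref{lem:bins}, with $d'=dq$, $s=r+1$, and $T'=Kq$. Each of the $2P$ bins holds $Kq^2$ points. Cut it into $q^2$ lists of length $K$, and require each of them to be pure by Lemma \ref{lem:pure}.

\emph{Exactness.} In any solution all points in the bins lie in $\mathcal S$. By Lemma \ref{lem:bins}(i) so do all points in the packets, and these include the $t_1$ original points.

Conversely, take $t_1$ points of $\mathcal S$ and assign each the type of a simplex containing it. In each of the $K$ lists, at most $P(q-1)$ auxiliary points suffice to raise the count of every type to a multiple of $q$. The number of unused auxiliary points is then a multiple of $q$, and we place them in $\mathcal P_0$. Sorting each list by type makes every packet pure. In the same way, at most $P(Kq-1)$ auxiliary packets raise the number of packets of every type to a multiple of $Kq$, and the rest are chosen pure of type $0$. The packets now split into $2P$ classes, each consisting of $Kq$ packets of one type. Lemma \ref{lem:bins}(ii) makes every bin pure, so the system is satisfied.

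\emph{Counting.} By Example \ref{ex:benes} and $2\le r\le q<2r$, the Bene\v{s} networks use at most
\begin{equation*}
 \frac{q}{q-1}\,(r+2\log q)=r+O(\log r)
\end{equation*}
binary variables and size $O(dr)$ per original point. Lemma \ref{lem:bins} uses $O(rKPq)=O(t_1)$ binary variables and size $O(drt_1)$. The $2Pq^2$ pure lists use at most $4rPq^2=O(t_1)$ binary variables, since $K\ge2r$, and size $O(\rho d(r+d)t_1)$.
\end{proof}

Lemma \ref{lem:cells}(i) and Theorem \ref{thm:power}(a) give the following statement for networks.

\begin{corollary}
Let $\mathcal F\subset\mathbb R^{n+m}$ be the graph of $f$ over a box on which it has $p$ activation patterns, and let $r=\lceil\log p+n\log(n_N+2n)\rceil$. For all sufficiently large $t$, the set $\mathcal F^t$ is a hybrid zonotope with $r+O(\log r)$ binary generators and size $O((n+m)(r+n+m))$ per copy.
\end{corollary}

The copies may be coupled by arbitrary linear constraints, so this bound applies, for instance, to loops with bounded disturbances. For a deterministic loop we can do better by letting each copy stand for many time steps.

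\section{Closed-loop Reachability at the Entropy Rate}

Let $x_{k+1}=F(x_k)$, where $F(x)=Ax+Bf(x)$, and let the initial set $\mathcal X_0\subset\mathbb R^n$ be a nonempty hybrid zonotope. The reachable set, reachable tube, and graph of the $k$-step map are
\begin{gather*}
 \mathcal R_k=F^k(\mathcal X_0),\qquad \mathcal T_k=\mathcal R_0\cup\dots\cup\mathcal R_k,\\
 \mathcal G_k=\{(x,F^k(x)) : x\in\mathcal X_0\}.
\end{gather*}
The graph is called the state-pair set in \cite{zhang26}. Forward and backward reachable sets for trajectories starting in $\mathcal X_0$ follow from it by one intersection and one projection.

The map $F^j$ has the form \eqref{eq:net} with $M=jn_N$. Denote its activation pattern by $\sigma_j(x)$. Let $p_j$ be the number of values of $\sigma_j$ on the forward invariant set $\mathcal T_\infty=\bigcup_{k\ge0}\mathcal R_k$. Thus $p_j$ counts the activation sequences of length $j$ that start at any time on any trajectory. The word $\sigma_{i+j}(x)$ is $\sigma_i(x)$ followed by $\sigma_j(F^i(x))$, so $p_i\le p_{i+j}\le p_ip_j$. Fekete's lemma gives the existence of the following limit.

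\begin{definition}
The \emph{entropy} of the closed loop from $\mathcal X_0$ is
\begin{equation*}
 h=\lim_{j\to\infty}\frac{\log p_j}{j}=\inf_{j\ge1}\frac{\log p_j}{j}\in[0,n_N].
\end{equation*}
\end{definition}

The upper bound needs no stability or boundedness assumption.

\begin{theorem}\label{thm:upper}
Each of $\mathcal G_k$, $\mathcal R_k$, and $\mathcal T_k$ has a hybrid zonotope representation satisfying both
\begin{equation*}
 n_b\le hk+o(k)\quad\text{and}\quad\text{size}\le Cnhk+o(k).
\end{equation*}
\end{theorem}
\begin{proof}
Fix a block length $j\ge1$ and write $k=tj+j'$ with $0\le j'<j$. Choose a box $\mathcal B\supset\mathcal T_k$. For $0\le i\le j$ let
\begin{equation*}
 \mathcal S_i=\bigcup_{w\in\sigma_i(\mathcal T_\infty)}\{(x,F^i(x)) : x\in\mathcal D_w\cap\mathcal B\},
\end{equation*}
where $\mathcal D_w$ is given by Lemma \ref{lem:cells} for $F^i$. This set lies in the graph of $F^i$ and contains the part of that graph over $\mathcal T_k$. By Lemma \ref{lem:cells}(i), any union of some of $\mathcal S_0,\dots,\mathcal S_j$ consists of at most $2^{r_j}$ simplices, where
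\begin{equation}\label{eq:rj}
 r_j=\big\lceil\log\big((j+1)\,p_j\,(jn_N+2n)^n\big)\big\rceil\ge2 .
\end{equation}
The number $r_j$ does not depend on $\mathcal B$ or $k$, and $r_j/j\to h$.

The graph $\mathcal G_k$ is the projection onto $(z_0,z_{t+1})$ of the system
\begin{equation}\label{eq:chain}
\begin{gathered}
 z_0\in\mathcal X_0,\qquad (z_t,z_{t+1})\in\mathcal S_{j'},\\
 \big((z_0,z_1),\dots,(z_{t-1},z_t)\big)\in\mathcal S_j^{\,t},
\end{gathered}
\end{equation}
and $\mathcal R_k$ is its projection onto $z_{t+1}$. For $\mathcal T_k$, replace $\mathcal S_j$ and $\mathcal S_{j'}$ by $\bigcup_{i\le j}\mathcal S_i$ and $\bigcup_{i\le j'}\mathcal S_i$. The chain can then advance by any number of steps from $0$ to $k$.

Apply Theorem \ref{thm:power}(a) with $d=2n$ to the power in \eqref{eq:chain}, and separately to the last block. We obtain
\begin{align*}
 n_b&\le\frac{r_j+C\log r_j}{j}\,k+E_j,\\
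 \text{size}&\le\frac{Cn(r_j+n)}{j}\,k+E_j,
\end{align*}
where $E_j$ collects the terms in $t_0$, the last block, and $\mathcal X_0$, and does not depend on $k$. As $j\to\infty$, the two coefficients of $k$ tend to $h$ and $Cnh$. For large $k$, choose the largest $j\le k$ with $E_j\le\sqrt k$. This $j$ tends to infinity with $k$, which proves both bounds.
\end{proof}

When $h=0$, the entire representation has size $o(k)$. Polynomial growth of $p_j$ saves a power of $k$.

\begin{corollary}\label{cor:poly}
If $p_j/j^\gamma$ is bounded for some $\gamma\ge0$, then $\mathcal G_k$, $\mathcal R_k$, and $\mathcal T_k$ have representations of size $O(k^{1-\delta})$, where $\delta=1/(12(\gamma+n+1))$. The implied constant depends on the closed loop, $\mathcal X_0$, and $\gamma$.
\end{corollary}
\begin{proof}
Put $\alpha=\gamma+n+1\ge2$, so that $2^{r_j}=O(j^\alpha)$ by \eqref{eq:rj}. Using Theorem \ref{thm:power}(b) in \eqref{eq:chain} gives size $O((k/j+j^{11\alpha})\log^3j)$ for $j\ge2$. Take $j=\lceil k^{1/(11\alpha+1)}\rceil$ and note that $11\alpha+1<12\alpha$.
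\end{proof}

The stacked set $\mathcal R_{0:k}=\{(x,F(x),\dots,F^k(x)):x\in\mathcal X_0\}$ of \cite{ortiz} reports every state, so its size cannot in general be sublinear. Its binary count still drops to the entropy rate. The idea, familiar from the simulation of circuits by linear programs, is that one inequality with rapidly decreasing weights makes a whole relaxation exact. Let $s_1$ be $n+m+n_N$ plus the number of nonzero entries of $A$, $B$, and the weight matrices of $f$.

\begin{corollary}\label{cor:stack}
The set $\mathcal R_{0:k}$ has a representation with $n_b\le hk+o(k)$ and size at most $C(s_1+nh)k+o(k)$.
\end{corollary}
\begin{proof}
Write a block of $j$ steps in the form \eqref{eq:net}, and let $y_i^*(x)$ be the true neuron outputs. Relax \eqref{eq:net} to $y_i\ge0$ and $y_i\ge v_i$. For a solution of the relaxation, put $e_i=y_i-\varphi(v_i(x,y_1,\dots,y_{i-1}))\ge0$. Since $\varphi$ is $1$-Lipschitz, induction on $i$ gives a number $\Lambda\ge1$, independent of $x$ and $y$, such that
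\begin{equation*}
 |y_i-y_i^*(x)-e_i|\le\Lambda\sum_{l<i}e_l\qquad\text{for all }i.
\end{equation*}
For $\varepsilon=1/(2\Lambda+1)$ we have $\Lambda\sum_{i>l}\varepsilon^i\le\varepsilon^l/2$, and hence
\begin{equation*}
 \sum_i\varepsilon^i\big(y_i-y_i^*(x)\big)\ge\frac12\sum_i\varepsilon^ie_i .
\end{equation*}
Define $\psi_j(x)=\sum_i\varepsilon^iy_i^*(x)$. A solution of the relaxation satisfies $\sum_i\varepsilon^iy_i\le\psi_j(x)$ if and only if $y=y^*(x)$.

Now require $x_0\in\mathcal X_0$ and write all $k$ steps with relaxed neurons, keeping states and controls as variables. The steps take size $O(s_1k)$ and no binary variables. Add the above inequality for each block, using $\psi_{j'}$ for the last one. The function $\psi_j$ is affine on each $\mathcal D_w$. Its values at the starts of the blocks can therefore be supplied by Theorem \ref{thm:power}(a), applied to the set defined like $\mathcal S_j$ with $\psi_j$ in place of $F^j$, and likewise for $\psi_{j'}$. The count and the choice of $j$ are as in Theorem \ref{thm:upper}.
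\end{proof}

We turn to the lower bound. Counting activation sequences is not enough by itself, because one leaf may contain many of them. The proof shows that such merging cannot lower the exponential rate.

\begin{theorem}\label{thm:lower}
If $F(\mathcal X_0)\subseteq\mathcal X_0$, then for every $k\ge1$ each hybrid zonotope representation of $\mathcal G_k$ or $\mathcal R_{0:k}$ has
\begin{equation*}
 n_b\ge hk,
\end{equation*}
whatever its size. More generally, if $\mathcal T_\infty=\mathcal T_\tau$ for some finite $\tau$, then $n_b\ge hk-\log c_\tau$, where $c_\tau=\sum_{s=0}^\tau4^{sn_N}$.
\end{theorem}
\begin{proof}
The first claim is the case $\tau=0$. Since $\mathcal G_k$ is a projection of $\mathcal R_{0:k}$, we need only consider $\mathcal G_k$, which is the union of its $2^{n_b}$ leaves. The graph of $F^k$ over $\mathcal R_s$ is the image of $\mathcal G_k$ under $(x,x')\mapsto(F^s(x),F^s(x'))$. By Lemma \ref{lem:cells}(i), this map is affine on each of at most $4^{sn_N}$ polyhedra that cover $\mathbb R^{2n}$. So the graph of $F^k$ over $\mathcal T_\infty$ is a union of $\kappa\le c_\tau2^{n_b}$ convex sets.

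A map with a convex graph is the restriction of an affine map. Hence there are affine maps $\Psi_1,\dots,\Psi_\kappa$ on $\mathbb R^n$ such that $F^k$ agrees with one of them at each point of $\mathcal T_\infty$. Fix $t\ge1$. By invariance, each $x\in\mathcal T_\infty$ has a sequence of labels $l_1,\dots,l_t$ with
\begin{equation*}
 F^{ik}(x)=\Psi_{l_i}\circ\dots\circ\Psi_{l_1}(x),\qquad 1\le i\le t .
\end{equation*}

By Lemma \ref{lem:cells}(ii), $\sigma_k$ is determined by which of $\nu$ affine functions are positive, where $\nu$ does not depend on $t$. The word $\sigma_{tk}(x)$ is the concatenation of the words $\sigma_k(F^{ik}(x))$ for $0\le i<t$. Among the points with a given sequence of labels, it is therefore determined by $t\nu$ fixed affine functions of $x$. Lemma \ref{lem:cells}(iii) yields
\begin{equation*}
 p_{tk}\le\kappa^t\,(t\nu+1)^n .
\end{equation*}
Taking logarithms, dividing by $t$, and letting $t\to\infty$ gives $hk\le\log\kappa\le n_b+\log c_\tau$.
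\end{proof}

Theorems \ref{thm:upper} and \ref{thm:lower} and Corollary \ref{cor:stack} together give the limit law.

\begin{corollary}\label{cor:law}
Let $\mathcal X_0$ be forward invariant, and let $n_b^*(k)$ be the least number of binary generators in a representation of $\mathcal G_k$. Then
\begin{equation*}
 \lim_{k\to\infty}\frac{n_b^*(k)}{k}=h,
\end{equation*}
and the same holds for $\mathcal R_{0:k}$. The least size of a representation of $\mathcal G_k$ lies between $hk$ and $Cnhk+o(k)$. It is $o(k)$ if and only if $h=0$.
\end{corollary}

In this setting $h$ depends only on the map $F$ and on $\mathcal X_0$, and not on the network that realizes $f$. Some hypothesis is needed in Theorem \ref{thm:lower}: if $\mathcal X_0$ is one point with a dense orbit under the tent map, then $h=1$ while $\mathcal G_k$ is a point. The lower bound also does not hold for $\mathcal R_k$ in every system, since the tent map sends $[0,1]$ onto itself. Section \ref{sec:tight} gives systems in which it does.

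\section{Applications \& Demonstrations}

The entropy can be found exactly in each of the three examples below.

\subsection{Tightness of All Three Counts}\label{sec:tight}

To bound the continuous generators and the constraints from below, we count directions.

\begin{lemma}\label{lem:dir}
If a hybrid zonotope is a finite union of segments with $\kappa$ distinct directions, then $\kappa\le2^{n_b}$ and $\kappa\le\sum_{i\le n_c}\binom{n_g}{i}$.
\end{lemma}
\begin{proof}
Every nonempty leaf is a point or a segment. Each given segment shares at least two points with some leaf, so all $\kappa$ directions occur among the leaves. This proves the first bound.

Fix a nonempty leaf and let $\Xi$ be its polytope of continuous factors. Take $\xi$ in the relative interior of $\Xi$ and put $I=\{i:|\xi_i|<1\}$. The other coordinates are constant on $\Xi$. The direction space of $\Xi$ consists of the vectors in $\ker A^c$ supported on $I$, so $I$ determines the direction of the leaf.

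No column of $A^c$ outside $I$ lies in the span of the columns in $I$. Otherwise, a small step along a kernel vector would move the corresponding coordinate off its bound while staying in $\Xi$. Thus $I$ is determined by a basis chosen among its columns, and such a basis has at most $n_c$ elements.
\end{proof}

Let $N\ge2$ and choose $0=b_0<\dots<b_N=1$ with pairwise distinct gaps. Let $f$ be affine between these points, with $f(b_i)=i\bmod2$. On $[0,1]$ it is a linear combination of the $n_N=N$ neurons $\varphi(\theta-b_i)$, $0\le i<N$. Its reciprocal slopes $\alpha_1,\dots,\alpha_N$ are distinct and satisfy $0<|\alpha_i|<1$. Choose $0<\varepsilon<1$ with $2\varepsilon/(1-\varepsilon)<\min_{i\ne i'}|\alpha_i-\alpha_{i'}|$, and consider
\begin{equation*}
 \theta_{k+1}=f(\theta_k),\qquad \eta_{k+1}=\theta_k+\varepsilon\eta_k,
\end{equation*}
with $\mathcal X_0=[0,1]\times\{0\}$.

The iterate $f^j$ has $N^j$ affine branches, each onto $[0,1]$. The word $\sigma_j$ depends only on $\theta$, is constant on the interior of each branch, and differs between branches. Hence $N^j\le p_j\le2N^j+1$ and $h=\log N$.

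The set $\mathcal R_k$ is a union of $N^k$ segments, one for each branch of $f^k$. If the branch uses the pieces $i_1,\dots,i_k$ of $f$, listed backward in time, then its segment has slope
\begin{equation*}
 \frac{d\eta_k}{d\theta_k}=\sum_{s=1}^k\varepsilon^{s-1}\alpha_{i_1}\cdots\alpha_{i_s}.
\end{equation*}
Suppose two such lists first differ at position $s$. The difference of their slopes, divided by $\varepsilon^{s-1}\alpha_{i_1}\cdots\alpha_{i_{s-1}}$, is within $2\varepsilon/(1-\varepsilon)$ of $\alpha_{i_s}-\alpha_{i'_s}$, and so is nonzero. There are therefore $2^{hk}$ directions, and Lemma \ref{lem:dir} gives
\begin{equation*}
 n_b\ge hk\qquad\text{and}\qquad n_g\ge hk
\end{equation*}
for every representation of $\mathcal R_k$. If moreover $n_g\le chk$ with $c\ge1$, then
\begin{equation*}
 2^{hk}\le(3c)^{n_c}\Big(1+\frac1{3c}\Big)^{n_g}\le(3c)^{n_c}\,2^{hk/2},
\end{equation*}
so $n_c\ge hk/(2\log 3c)$. For this reachable set, Theorem \ref{thm:upper} is thus asymptotically exact in $n_b$, and a representation of optimal order has all three counts of order $k\log n_N$. The counts in \cite{ortiz} are of order $kn_N$.

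\subsection{A Contracting Loop with Full Entropy}

Stability alone does not lower the rate. The one-neuron loop
\begin{equation*}
 \theta_{k+1}=\tfrac14\theta_k,\qquad
 \eta_{k+1}=\tfrac14\theta_k+\tfrac12\eta_k-\varphi(\eta_k)
\end{equation*}
is a continuous variant of the angle-doubling example in \cite[Example 1]{kr}. Since $\eta_{k+1}=(\theta_k-2|\eta_k|)/4$, the map is a contraction with constant $3/4$ in the maximum norm, and the triangle $\mathcal X_0=\{|\eta|\le\theta\le1\}$ is invariant. The ratio $z=\eta/\theta$ follows the tent map $z\mapsto1-2|z|$, so all $2^j$ activation sequences occur and $h=1=n_N$. By Theorem \ref{thm:lower}, every representation of $\mathcal R_{0:k}$ has at least $k$ binary generators. Here the binary count of \cite{ortiz} is optimal at every horizon.

\subsection{Feed-forward Compensation at Sublinear Size}

Suppose that a network of any depth compensates for a signal generated by a linear exosystem,
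\begin{equation*}
 \theta_{k+1}=Q\theta_k,\qquad \eta_{k+1}=A_1\eta_k+A_2\theta_k+B_1f(\theta_k),
\end{equation*}
with state $x=(\theta,\eta)\in\mathbb R^n$. Since $\theta_i=Q^i\theta_0$, Lemma \ref{lem:cells}(ii) shows that $\sigma_j$ is determined by $j\nu$ affine functions of $\theta_0$, where $\nu$ depends only on $f$. Hence $p_j\le(j\nu+1)^n$ and $h=0$. Corollary \ref{cor:poly} represents $\mathcal G_k$, $\mathcal R_k$, and $\mathcal T_k$ with size at most a system-dependent multiple of $k^{1-1/(24n+12)}$.

This saving does not come from neurons that stop switching. Let $Q$ be invertible, let $\mathcal X_0$ contain a neighborhood of the origin, and let some first-layer neuron have zero bias and a nonzero weight. Its pre-activation then takes both signs on every $\mathcal R_i$. Any construction that pays for each neuron evaluation of undetermined sign uses at least $k$ binary generators.

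\section{Conclusions}

We have identified the entropy of the activation sequences as the quantity behind the linear growth of closed-loop hybrid zonotopes. On an invariant domain it equals the optimal number of binary generators per step for the graph of the $k$-step map. It also gives the optimal total size per step up to a factor $O(n)$. The size of the network enters only through $h$ and the lower-order terms.

These results are asymptotic and concern representation size. The savings may begin only at very long horizons, the coefficients may be large, and we make no claim about the strength of the convex relaxations or about solver time. It remains open whether the factor $n$ is necessary, and whether the cost per copy in Theorem \ref{thm:power}(a) can be reached with the polynomial number of copies in Theorem \ref{thm:power}(b).

\end{document}
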